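# APERIODIC OPTIMAL STATES AND UNDECIDABILITY FOR A SCALAR NONMONOTONE ELLIPTIC CONTROL PROBLEM WITH STATE CONSTRAINTS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the mean value of $L(y)$ over the solutions of one semilinear elliptic equation, with a bounded scalar control and bounds on the state. The data are smooth and depend neither on the position nor on the gradient. The equation is not required to be monotone. On the line, these problems always have a constant or periodic solution. We prove that in the plane they can reproduce any finite set of Wang tiles. Consequently there is a problem that has optimal states, none of them with a nonzero period. For another, no algorithm decides which finite patterns occur with positive density in optimal states. The proof rests on an exact simulation of weighted disc packings by the state equation.

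## 1 Introduction

This paper deals with the structure of the solutions of the following problem. The state equation and the constraints are

$$-\Delta y=k(y)-u\,\chi(y),\qquad 0\le u\le 1,\qquad 0\le y\le M\qquad\text{a.e. in }\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is open, and $k,\chi:\mathbb R\to\mathbb R^+$ are smooth with $k(0)=0$. A *state* on $\Omega$ is a function $y\in W^{2,2}_{loc}(\Omega)$ that satisfies (1) for some measurable $u$. As (1) is affine in $u$, the states form a compact subset of $C^1_{loc}(\Omega)$. Given a smooth $L:\mathbb R\to\mathbb R$, the mean cost of a state on $\mathbb R^n$ is

$$J(y):=\liminf_{S\to\infty}\frac1{mes(B_S)}\int_{B_S}L(y(x))\,dx ,$$

and the problem is

$$\min J(y)\ ;\ y\text{ is a state on }\mathbb R^n. \tag{P}$$

This is a large domain version of the autonomous problem for which Bonnans [4] proved Pontryagin's principle. We allow a nonmonotone nonlinearity, as in Bonnans and Casas [5] and Vexler [17], so that one control may have several states.

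A point made in [4] is that Pontryagin's principle needs neither causality nor a one-dimensional independent variable (see also [6]). For O.D.E.'s, however, the principle is a first step towards a description of the optimal trajectories. We ask whether such a description also survives in higher dimension. For $n=1$ it is simple: some optimal regime is constant or periodic. For $n=2$ one might expect constants, stripes or lattices of spots, since the problem has one scalar unknown and is invariant under all isometries. We show instead that its solutions can be forced to obey any finite system of tiling rules.

Let us situate this result. Periodic optimality is due to Leizarowitz and Mizel [13] for second order Lagrangians on the line, and to Artstein and Bright [1] for control systems with a two-dimensional state. Aperiodic tile sets go back to Berger [3] and Robinson [16]. The idea of deriving aperiodic ground states from tilings is due to Radin, who carried it out in [15] for particles in the plane with specially designed pair interactions. For a scalar isotropic equation, Braaksma, Iooss and Stolovitch [7] constructed quasiperiodic solutions, with no claim of optimality. We know of no earlier scalar isotropic problem, involving only $y$ and $\Delta y$, that has minimizers and only aperiodic ones.

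The difficulty is that three functions of one variable leave no place to write down colours, directions or interactions. We proceed in two independent steps. In Section 3 we make (1) produce rigid bumps that behave exactly as hard discs, with prescribed radii and weights. In Section 4 we encode tilings by packings of such discs. The weights are at our disposal; for the classical case where they equal the areas, which we do not treat, see Fernique [11].

## 2 Statement of the main result

We begin with the one-dimensional case, where a short argument is available.

**Proposition 1** *If $n=1$, then (P) has a constant or periodic solution.*

**Proof** Let $e_0$ be the minimum of $L$ over the constant states. If a state is monotone on an interval $I$, its oscillation is small on all but a bounded number of consecutive unit subintervals. By compactness it is close to a constant state on each of these. Hence $\int_IL(y)\ge(e_0-\theta)|I|-C_\theta$ for every $\theta>0$.

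Call *arch* a monotone state on a compact interval with $y'=0$ at both ends. By reflection it extends to a periodic state. Let $e_1\le e_0$ be the infimum of the mean costs of arches. If the lengths along a minimizing sequence are unbounded, then $e_1=e_0$. Otherwise a subsequence of the extensions converges to a periodic or constant state of mean cost $e_1$.

Finally, any state splits $[-S,S]$ into arches, at most two monotone end pieces, and the set $\{y'=0\}$. Almost everywhere on this set $y''=0$, so that $y(x)$ is a constant state. Thus $J(y)\ge e_1$. □

From now on $n=2$. A *Wang tile* is a unit square with coloured sides. A *tiling* by a finite set $\mathcal W$ of tiles is a map $\omega:\mathbb Z^2\to\mathcal W$ for which adjacent sides have the same colour.

Let $\mathcal T$ be a family of functions on $\mathbb R^2$, $y$ a function on $B_S$, and $0<\theta<1$. We say that $x$ is *good* if $B_{1/\theta}(x)\subset B_S$ and $y$ differs from some member of $\mathcal T$ by at most $\theta$ on this disc. By $E_\theta(y)$ we denote the set of the other points of $B_S$.

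**Theorem 1** *For every finite set $\mathcal W$ of Wang tiles there exist data $k,\chi,L,M$ and an injective map $\omega\mapsto y_\omega$, from the tilings by $\mathcal W$ to the states on $\mathbb R^2$, with the following properties. Let $\mathcal T$ consist of the $y_\omega$ composed with all isometries.*

*(i) $\mathcal T$ is compact for locally uniform convergence, and $J=-1$ on $\mathcal T$. If $y_\omega$ has a nonzero period, so has $\omega$.*

*(ii) For each $\theta$ there are $c,C>0$ such that every state $y$ on $B_S$, $S\ge1$, satisfies*

$$\int_{B_S}L(y)\ \ge\ -\pi S^2+c\,mes(E_\theta(y))-CS. \tag{2}$$

*In particular $\inf(P)=-1$ if $\mathcal W$ admits a tiling, and $\inf(P)>-1$ otherwise.*

Each $y_\omega$ is a sum of nonoverlapping translates of finitely many radial functions $U_1,\dots,U_N$, which we call *bumps*. We say that a word $(i_1,\dots,i_l)$ *occurs at $x$* in a state if the state contains bumps of these types, with consecutive centres at distance at most $5/2$ and the first centre at distance at most $1$ from $x$.

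**Corollary 1** *(a) There are data for which (P) has solutions, and no solution is invariant under a nonzero translation.*

*(b) There are fixed data for which the following question is undecidable: given a finite list of words, does (P) have a solution in which the points where a word of the list occurs form a set of positive lower density?*

**Remark 1** No boundary condition is used in (2), so it applies to the Dirichlet problem on $B_S$. If $\mathcal W$ admits a tiling, the bumps of $y_\omega$ contained in $B_S$ form a competitor of cost $-\pi S^2+O(S)$. Every solution of the Dirichlet problem therefore satisfies $mes(E_\theta(y))=O(S)$.

**Remark 2** The data are finely tuned, and we do not claim that Corollary 1 is stable under perturbation. The proof uses $n=2$ and the nonmonotonicity of $k$. Under the monotonicity hypothesis of [4] we obtain only an approximate statement, Corollary 2 below.

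## 3 Simulation of hard discs

A *packing* $\mathcal P$ is a family of disjoint open discs with radii in a given list $R_1,\dots,R_N$. A disc of radius $R_i$ has weight $w_i$, and $w(\mathcal P)$ is the total weight.

**Theorem 2** *Let $2\ge R_1>\dots>R_N>0$ and $w_i>0$. There exist data $k,\chi,L,M$ with $L(0)=0$, and radial $C^{1,1}$ functions $U_i$, positive in $B_{R_i}$ and null outside, with the following properties. Let $y_{\mathcal P}$ be the sum of the translates of the $U_i$ carried by the discs of $\mathcal P$.*

*(a) Each $y_{\mathcal P}$ is a state, and $\int L(U_i)=-w_i$.*

*(b) Every state on $B_S$, $S\ge1$, can be written $y=y_{\mathcal P}+z$, where $\mathcal P$ is a packing contained in $B_S$, $z$ is a state, and*

$$\int_{B_S}L(y)\ge-w(\mathcal P)+\int_{B_S}z-CS, \tag{3}$$

*with $C$ independent of $y$ and $S$.*

Each bump will have a tiny core, where $k$ creates a flux, and a wide skirt, where the control absorbs it. We tune the core so that full control is only just able to keep $y\ge0$. The bump then cannot be deformed at all.

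We first study the core. Let $\varphi\ge0$ be smooth, and positive exactly on a bounded interval $(0,\bar m)$. For $0<m<\bar m$ let $V_m$ be the radial solution of $-\Delta V=\varphi(V)$ with $V(0)=m$. It is strictly decreasing, and where it is negative

$$V_m(\rho)=B(m)-Q(m)\log\rho ,$$

with $Q>0$ and $B$ smooth in $m$. As in [4], the a.e. differentiability of a monotone function will provide good values of a parameter.

**Lemma 1** *One can choose $\varphi$ and a compact interval $I_0\subset(0,\bar m)$ with the following property. For every $A>0$ there are arbitrarily large $\lambda$ for which some $m_*$ interior to $I_0$ satisfies, for all $m$ near $m_*$,*

$$(B-\lambda Q)(m)\le(B-\lambda Q)(m_*)-A\,(Q(m)-Q(m_*))^2. \tag{4}$$

**Proof** Suppose that $\varphi$ is given on $(-\infty,m]$ and positive on $(0,m]$, and let $q>0$. Solve the radial equation inwards from $V(\rho_1)=0$, $-\rho_1V'(\rho_1)=q$. The flux $-\rho V'$ loses at most $\rho_1^2\sup\varphi/2$. So for small $\rho_1$ the solution reaches $m$ at some $\rho_2>0$, with a flux $q_2>0$.

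Extend $F:=\varphi(V)$ smoothly to $[0,\rho_2]$, positive there, constant near $0$, and with $\int_0^{\rho_2}F\rho\,d\rho=q_2$. Continue $V$ by $-\Delta V=F$. Then $F\circ V^{-1}$ extends $\varphi$ up to $m':=V(0)$, and $Q(m')=q$.

We do this with $q=2,1,2$, and then cut $\varphi$ off. We get $m_1<m_2<m_3$ at which $Q$ takes these values. Put $I_0:=[m_1,m_3]$ and $g(\lambda):=\max_{I_0}(B-\lambda Q)$. For large $\lambda$ the maximum is attained at an interior point $m_*$. The function $g$ is convex with bounded derivative. Hence there are arbitrarily large $\lambda$ where it has a second order expansion with $g''(\lambda)<1/(2A)$. There $g'(\lambda)=-Q(m_*)$, and for small $t$

$$(B-\lambda Q)(m)\le g(\lambda+t)+tQ(m)\le g(\lambda)+t(Q(m)-Q(m_*))+t^2/(4A).$$

Take $t=-2A(Q(m)-Q(m_*))$. □

The next facts are of a classical type. In (a) we use the isoperimetric argument of Lions [14].

**Lemma 2** *(a) If $-\Delta v=\varphi(v)$ in $\mathbb R^2$, $0<\sup v<\bar m$ and $\int\varphi(v)<\infty$, then $v$ is a translate of some $V_m$.*

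*(b) If $-\Delta w=\varphi'(V_m)w$ in $\mathbb R^2$, $w$ grows at most logarithmically, $w(0)=0$ and $\nabla w(0)=0$, then $w=0$.*

**Proof** (a) Write $\int\varphi(v)=2\pi Q$. The logarithmic potential of the bounded integrable function $\varphi(v)$ is $-(Q+o(1))\log|\xi|$ at infinity (see [9]). Its difference with $v$ is harmonic and bounded on one side by a logarithm, hence constant. Thus $\varphi(v)$ has compact support. Pohozaev's identity gives $(2\pi Q)^2=8\pi\int\Phi(v)$, where $\Phi(t):=\int_0^t\varphi$.

Put $F(t):=\int_{\{v>t\}}\varphi(v)$. At regular values $F(t)=\int_{\{v=t\}}|\nabla v|$, so the Cauchy–Schwarz and isoperimetric inequalities give

$$-(F^2)'(t)=2\varphi(t)\int_{\{v=t\}}|\nabla v|\int_{\{v=t\}}|\nabla v|^{-1}\ge8\pi\varphi(t)\,mes\{v>t\}.$$

Integrating, we see that equality holds a.e. Hence almost all the sets $\{v>t\}$, $0<t<\sup v$, are discs, and so is $\{v>0\}$. Positive solutions of the Dirichlet problem in a disc are radial [12]. Outside the disc, $v$ is harmonic with logarithmic growth and null on the circle, so it is radial there too.

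(b) The Fourier modes $0$ and $1$ vanish by the conditions at the origin. The coefficient $c(\rho)$ of a mode $j\ge2$ is $O(\rho^2)$ at $0$ and $O(\rho^{-j})$ at infinity. The function $P:=-V_m'>0$ solves the equation of mode $1$. So $c/P$ tends to $0$ at both ends, and $(\rho P^2(c/P)')'=(j^2-1)\rho^{-1}P^2\,(c/P)$. By the maximum principle $c=0$. □

We now build the state equation. Let $\chi$ be nonincreasing, equal to $1$ on $(-\infty,H_0]$ and to $0$ on $[H_0+2,\infty)$, with $|\chi'|\le1$. Put

$$k_0:=1-\chi,\qquad k_i(t):=\frac{a_i}{\varepsilon_i^2}\,\varphi\Big(\frac{t-H_i}{a_i}\Big),\qquad k:=\sum_{i=1}^Nk_i,\qquad f_i:=\sum_{j=0}^ik_j-1 .$$

The parameters will be chosen in turn, with $H_i$ above the supports of $\chi,k_1,\dots,k_{i-1}$. For a radial function $W$ on $B_R$ set

$$G(x):=\frac1{2\pi}\log\frac R{|x|},\qquad\sigma_i(W):=\sum_{j=0}^i\|k_j'\|_\infty\int_{B_R\cap\{W\ge H_j\}}(1+G)^2 .$$

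Fix $0<\delta<R_N^2/8$ such that the intervals $(R_i^2/2-\delta,R_i^2/2]$ are disjoint. We maintain the following property.

$(C_i)$ *For $R\in\{R_{i+1},\dots,R_N\}$, the radial solution of $-\Delta W=f_i(W)$, $W(R)=W'(R)=0$, satisfies $W'<0$ on $(0,R)$ and $\sigma_i(W)<1/4$. Near $0$ it equals $b-q\log r$, with $R^2/2-\delta<q\le R^2/2$.*

Since

$$-rW'(r)=\frac{R^2-r^2}2-\int_r^R\sum_{j=0}^ik_j(W(t))\,t\,dt, \tag{5}$$

property $(C_0)$ holds when $H_0$ is large, because $W$ then reaches $H_0$ at a very small radius.

Assume $(C_{i-1})$. Take $R=R_i$, and let $W,q_*,b_*$ be the corresponding objects. For $(q,b)$ near $(q_*,b_*)$, let $\Psi(q,b)$ be the value at $R$ of the radial solution for $f_{i-1}$ that equals $b-q\log r$ near $0$. The derivative $Z$ of this solution with respect to $b$ satisfies

$$Z(r)=1-\int_0^rf_{i-1}'(W)\,Z\,t\log(r/t)\,dt .$$

As $\sigma_{i-1}(W)<1/4$, we get $|Z|\le4/3$ and $\Psi'_b(q_*,b_*)=Z(R)\ge2/3$. By the implicit function theorem there are $\beta\in\mathbb R$ and $A_0>0$ such that, near $(q_*,b_*)$,

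$$b-b_*\le\beta(q-q_*)-A_0(q-q_*)^2\quad\Longrightarrow\quad\Psi(q,b)\le0. \tag{6}$$

Apply Lemma 1 with $A:=A_0q_*/\min_{I_0}Q$. Dropping the index $i$, define

$$\ell:=\lambda-\beta,\qquad\varepsilon:=e^{-\ell},\qquad a:=q_*/Q(m_*),\qquad H:=b_*+\ell q_*-aB(m_*).$$

As $\lambda\to\infty$, $a$ stays in a compact subset of $(0,\infty)$ and $H=q_*\ell+O(1)$.

Property $(C_i)$ holds for large $\lambda$. Indeed, a smaller radius has a flux $q<q_*$. Its solution reaches the level $H$ at a radius $r=O(\varepsilon^{q_*/q})$. Since $k_i$ and $k_i'$ are $O(\varepsilon^{-2})$, the new terms in (5) and in $\sigma_i$ are $O(\varepsilon^{-2}r^2\log^2r)$, which tends to $0$.

Let $U^m$ be the radial solution for $f_i$ with $U^m(0)=H+am$. It equals $H+aV_m(r/\varepsilon)$ until it descends to the support of $f_{i-1}$. Below the level $H$, this function is $b-q\log r$ with

$$q=aQ(m),\qquad b=H+a(B-\ell Q)(m).$$

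For $m=m_*$ these values are $q_*,b_*$. So $U^{m_*}$ continues as $W$, and reaches $0$ at $R$ with zero slope. We extend it by $0$ and call it $U_i$. For $m$ near $m_*$, (4) gives the hypothesis of (6).

Fix $\rho_0$ such that $V_m(\rho_0)<0$ for all $m\in I_0$. By what precedes and by continuity, there is a compact interval $I\subset I_0$, depending on $\lambda$, with $m_*$ in its interior, such that for $m\in I$

$$U^m(R)\le0,\qquad\sigma_{i-1}(U^m)<1/4,\qquad U^m<H\ \text{ on }[\varepsilon\rho_0,R]. \tag{7}$$

Write $H+aI=[t_i^-,t_i^+]$ and $t_i:=U_i(0)$.

**Lemma 3** *(Rigidity) If $\lambda$ is large enough, the following holds. Let $y$ be a state on $B_3(x_0)$ with $y\le t_i^+$ and $y(x_0)\ge t_i^-$. Then $y=U_i(\cdot-x_1)$ on some disc $B_{R_i}(x_1)\subset B_3(x_0)$.*

The functions $k_j$, $j>i$, will vanish on the range of such a state, so they play no role here.

**Proof** Suppose that there are counterexamples along a sequence $\lambda\to\infty$. We extract subsequences freely, and the constants $C$ do not depend on $\lambda$. Note that

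$$1-\Delta y\ge\sum_{j=0}^ik_j(y). \tag{8}$$

*Step 1: the core is almost radial.* The function $v(\xi):=(y(x_0+\varepsilon\xi)-H)/a$ satisfies $v\le\max I_0$, $v(0)\ge\min I_0$ and $-\Delta v=\varphi(v)+O(\varepsilon^2)$. By Harnack's inequality and elliptic estimates it converges in $C^1_{loc}(\mathbb R^2)$. Green's formula in $B_2(x_0)$, with (8) and $y\ge0$, gives for every fixed $\rho$

$$\frac a{2\pi}\log\frac2{\varepsilon\rho}\int_{B_\rho}\varphi(v)\le y(x_0)+1\le C\ell .$$

By Lemma 2(a) the limit is a translate of some $V_{m_\infty}$. Hence $y$ has a local maximum at a point $x_1=x_0+O(\varepsilon)$, with $y(x_1)\ge y(x_0)$. Take $x_1$ as the origin and recentre $v$ there. Then $\nabla y(0)=0$, $y(0)=H+am$ with $m\in I$, $m\to m_\infty$, and $v-V_m\to0$ in $C^1_{loc}$.

*Step 2: the core controls the skirt.* On $B_R$ put $w:=y-U^m$ and $\nu:=-\Delta w$. We have $w(0)=0$ and $\nabla w(0)=0$. By (7) and the state constraint, $w\ge0$ on $\partial B_R$.

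Split $\nu=\nu_c+\nu_o$, where $\nu_c$ is the part carried by $B_{\varepsilon\rho_0}$. Let $w_c$ be the Green potential of $\nu_c$ in $B_R$, and $w_o:=w-w_c$. Set

$$E:=\sup_{B_{\varepsilon\rho_0}}|w|,\qquad T:=\frac1{2\pi R}\int_{\partial B_R}w+\int G\,|\nu_o| .$$

In the core $\nu=k_i(y)-k_i(U^m)$, so $|\nu_c|\le C\varepsilon^{-2}E$. Outside it, (7) and (8) give

$$\nu_o^-\le\sum_{j<i}\|k_j'\|_\infty\,1_{\{U^m\ge H_j\}}\,|w|.$$

The mean of the Green function $G(x,x')$ of $B_R$ over a circle $|x|=r$ is $\min(G(r),G(x'))$. So the mean of $|w|$ over this circle is at most $T+CE\,G(r)$. With (7) this gives $\int G\nu_o^-\le(T+CE)/4$, whence

$$w_o(0)=T-2\int G\nu_o^-\ge T/2-CE.$$

But $w_o(0)=-w_c(0)\le C\ell E$. Therefore

$$T\le C\ell E. \tag{9}$$

*Step 3: $E=0$.* Suppose that $E>0$ along the sequence. Fix $\rho\ge\rho_0$ and $\rho'\ge2\rho$. By Step 1, $\nu_o$ vanishes in $B_{\varepsilon\rho'}$ for large $\lambda$. For $|x|\le\varepsilon\rho$ and $|x'|\ge\varepsilon\rho'$ we have

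$$|G(x,x')-G(x')|\le C\rho\Big(\frac1{\rho'\ell}+\sqrt\varepsilon\Big)G(x').$$

Indeed, if $|x'|\ge\sqrt\varepsilon$ this is Harnack's inequality. Otherwise the left side is at most $C\rho/\rho'$, while $G(x')\ge\ell/C$. The Poisson kernel satisfies the same bound. By (9),

$$|w_o-w_o(0)|\le C\rho\,(1/\rho'+\ell\sqrt\varepsilon)\,E\quad\text{on }B_{\varepsilon\rho}.$$

As $\rho'$ is arbitrary, $\tilde w(\xi):=w(\varepsilon\xi)/E$ satisfies, locally uniformly,

$$\tilde w(\xi)=\frac1{2\pi}\int_{B_{\rho_0}}\log\frac{|\xi'|}{|\xi-\xi'|}\;c(\xi')\,\tilde w(\xi')\,d\xi'+o(1).$$

Here $c$ is the difference quotient of $\varphi$ between $v$ and $V_m$, and it tends uniformly to $\varphi'(V_{m_\infty})$. Since $\Delta\tilde w$ is locally bounded, $\tilde w$ converges in $C^1_{loc}$. The limit satisfies the hypotheses of Lemma 2(b), yet its supremum norm on $B_{\rho_0}$ is $1$. This is impossible.

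Thus $E=0$, then $T=0$ by (9), and $y=U^m$ on $B_R$. Now $y\ge0$ on a larger disc and $U^m(R)\le0$. So $U^m$ and its derivative vanish at $R$. By uniqueness for the O.D.E., $y=U_i$ on $B_R$, and we did not have a counterexample. □

We fix such a $\lambda$ and pass to the next radius.

**Proof of Theorem 2** Take $M:=t_N^+$. Each $y_{\mathcal P}$ is a state, with $u=1$ on the discs and $u=0$ elsewhere.

Let $y$ be a state on $B_S$. Let $\mathcal P$ consist of all the discs in $B_S$ on which $y$ is a translate of the corresponding $U_i$. They are components of $\{y>0\}$, so they form a packing. The function $z:=y-y_{\mathcal P}$ is a state that contains no bump.

By Lemma 3, if $|x|\le S-5$ and $z(x)\ge t_i^-$, then $z>t_i^+$ somewhere in $B_3(x)$. Put $t_i':=(t_i+t_i^+)/2$. States are uniformly Lipschitz in $B_{S-1}$, so the measure of $\{z\ge t_i'\}\cap B_4(x)$ is bounded below. Fubini's theorem gives a constant $\Lambda_i$, independent of $y$ and $S$, with

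$$mes\{z\ge t_i^-\}\le\Lambda_i\,mes\{z\ge t_i'\}+CS .$$

Choose a smooth $\psi_i\ge-1$ that is null up to $t_i^-$, negative on $(t_i^-,t_i]$, and equal to $\Lambda_i$ from $t_i'$ on. Then $\int_{B_S}\psi_i(z)\ge-CS$. Increasing $\Lambda_i$, we also have $\int\psi_i(U_j)\ge0$ for $j>i$. This integral is negative for $j=i$ and null for $j<i$. Define

$$L(t):=t+\sum_ic_i\psi_i(t).$$

The equations $\int L(U_j)=-w_j$ form a triangular system, whose solution has all $c_i>0$. Since $L(y)=L(y_{\mathcal P})+L(z)$, (3) follows. □

## 4 Encoding of tilings by packings

Heavy discs will form an almost hexagonal packing, with colours recorded in their radii. Light discs, placed in the holes, will check the rules.

The *reference configuration* consists of ten discs. Three mutually tangent unit discs are of class 0, or *large*; their centres span a triangle of area $\sqrt3$. The disc inscribed between them is of class 1. For each side of the triangle there is a disc of class 2, tangent to the two large discs of that side and to the disc of class 1. There is also a disc of class 3, on the far side of the disc of class 2, tangent to it and to the same two large discs. By Descartes' formula the radii are

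$$\rho_0=1,\qquad\rho_1^{-1}=3+2\sqrt3,\qquad\rho_2^{-1}=9+4\sqrt3,\qquad\rho_3^{-1}=19+6\sqrt3 .$$

The *bars* are the 21 tangent pairs that involve a small disc. For a position $X$ of the ten centres, near the reference position $X^0$, let $\ell(X)\in\mathbb R^{21}$ be the lengths of the bars, and put $\ell^0:=\ell(X^0)$. The centres can be recovered one after the other from nondegenerate triangles of bars. So there is a smooth map $\Xi$, defined near $\ell^0$, such that $\Xi(\ell(X))$ is congruent to $X$.

**Lemma 4** *(a) The area of the triangle of large centres equals $A(\ell(X))$, where $A$ is smooth near $\ell^0$. The vector $\kappa:=\nabla A(\ell^0)$ has positive entries and is invariant under the symmetries of the triangle.*

*(b) Consider a first order variation of the centres and radii that keeps all the bars tangent. On a given side, let $h$ be the mean variation of the two large radii, and $\delta_j$ the variation of the radius of class $j$. Then*

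$$\alpha_0h+\alpha_1\delta_1-\alpha_2\delta_2+\alpha_3\delta_3=0,\qquad\alpha\approx(0.045,\ 0.955,\ 5.687,\ 4.822). \tag{10}$$

*If the large centres do not move and the large radii vary by $s_1,s_2,s_3$, then on the side opposite to the first vertex*

$$\delta_1=-(s_1+s_2+s_3)/3,\qquad\delta_2\approx-0.0843\,s_1-0.2049\,(s_2+s_3). \tag{11}$$

**Proof** (a) A symmetric position is given by the distances $p,p_2,p_3$ of the discs of classes $0,2,3$ to the centre. The five kinds of bars have lengths $p$, $p_2$, $p_3-p_2$, and $\gamma_j=(p^2+p_j^2-pp_j)^{1/2}$ for $j=2,3$. As $p_j<p/2$, we have $\partial\gamma_j/\partial p_j<0$. So a positive combination of the differentials of the last four lengths is a multiple of $dp$. The differential of the area is a positive multiple of $dp$, hence a positive combination of all five.

Two invariant linear forms that agree on the symmetric variations are equal. Thus $d(\text{area})=\kappa\cdot d\ell$ at $X^0$, with $\kappa$ positive and invariant. Take $A(\ell):=\text{area}(\Xi(\ell))+\kappa\cdot(\ell-\ell(\Xi(\ell)))$.

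(b) The centre of class $j$ is at height $z_j=((1+\rho_j)^2-1)^{1/2}$ above the side. Let $g$ be the variation of half the length of the side. Averaging the two tangency conditions with the large discs, and writing those between consecutive classes, we get

$$g+z_j\dot z_j=(1+\rho_j)(h+\delta_j),\qquad\dot z_j-\dot z_{j+1}=\delta_j+\delta_{j+1}.$$

Elimination of the $\dot z_j$ gives, with rounded coefficients,

$$1.0467\,g=0.9533\,h-\delta_1+3.9533\,\delta_2,\qquad1.0226\,g=0.9774\,h-1.9533\,\delta_2+4.9307\,\delta_3 .$$

Eliminating $g$ we obtain (10). When the large centres are fixed, the sum of the three tangency conditions of the central disc gives $\delta_1$. The first equation with $g=0$ then gives $\delta_2$. □

Identify $\mathbb Z^2$ with the lattice spanned by $e_1=(2,0)$ and $e_2=(1,\sqrt3)$. A *colour* is a pair made of a residue in $(\mathbb Z/4\mathbb Z)^2$ and a tile of $\mathcal W$. A set $\tau$ of three colours is *legal* if its residues are those of the vertices of an elementary triangle, and its tiles match along the sides parallel to $e_1$ and $e_2$. This triangle is unique up to $4\mathbb Z^2$.

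To each colour $a$ we attach parameters $s(a)\in(-2,-1)$ and $d(a)\in B_{1/2}$. Let $\varepsilon>0$ be a new small number. The *model* of a legal triple is built as follows. Move the vertex of colour $a$ by $\varepsilon d(a)$, and centre there a disc of radius $1+\varepsilon s(a)$. These three discs are disjoint. Then add the seven small discs for which all bars are tangent; they depend smoothly on the large ones.

We use the following *species* of discs:

- one of class 0 for each colour;
- one of class 1 for each legal $\tau$;
- one of class 2 and one of class 3 for each pair $(\tau,a)$ with $a\in\tau$, namely the discs of the model on the side opposite to $a$.

The radius of a species of class $j$ is $\rho_j+\varepsilon\delta+O(\varepsilon^2)$, where $\delta$ is a linear form in $(s,d)$. A tiling $\omega$ colours the lattice, and the models of its triangles fit together into a packing $\mathcal P_\omega$.

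An *assignment* places a species of the right class at each of the ten positions. It is *legal* if it comes from a model, up to a symmetry of the triangle. For each side, the left member of (10) becomes a linear form in $(s,d)$.

**Lemma 5** *These three forms vanish identically only if the assignment is legal.*

**Proof** Take $d=0$ and fix a side. Let its disc of class 3 have species $(\tau,a)$ and its disc of class 2 species $(\tau',a')$. Let the central disc have species $\tau''$, and the two large discs colours $b,c$. Subtract from our form the null form given by the model of $\tau$. By (10) and (11), the coefficient of $s(e)$ is, with rounded factors,

$$0.023\,n_0-0.318\,n_1+0.480\,n_2+1.165\,n_3 ,$$

where the $n_j$ are the values at the colour $e$ of

$$n_0=1_{b}+1_{c}-1_{\tau\setminus a},\qquad n_1=1_{\tau''}-1_\tau,\qquad n_2=1_{a'}-1_a,\qquad n_3=1_{\tau'\setminus a'}-1_{\tau\setminus a}.$$

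We have $|n_0|\le2$, and $|n_j|\le1$ for $j\ge1$. Each nonzero term exceeds in absolute value the sum of the preceding ones, so all the $n_j$ vanish. Hence $\tau''=\tau'=\tau$, $a'=a$ and $\{b,c\}=\tau\setminus a$. As this holds on the three sides, the assignment is legal. □

In particular, distinct species of the same class have distinct forms $\delta$. This is clear for class 0; for the other classes, exchange the two species in a model and use Lemma 5.

We fix $(s,d)$ outside the kernels of finitely many nonzero linear forms: these differences, the nonzero forms of Lemma 5, and the forms (12) below. For small $\varepsilon$ all species then have distinct radii.

Let $\kappa_j$ be the sum of the entries of $\kappa$ over the bars at a disc of class $j$. Let $\eta$ be a small absolute constant, and define $w_0$ by $w_0/2+\eta+3\eta^2+3\eta^3=\sqrt3$. A species of radius $r$ receives the weight

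$$w_0+6\kappa_0(r-1)\ \text{ in class }0,\qquad\eta^j+\kappa_j(r-\rho_j)\ \text{ in class }j\ge1 .$$

A *cell* is a triangle with sides at least $1.9$ and circumradius at most $1.9$, together with a packing. This packing consists of large discs centred at some of the vertices and of small discs centred in the closed triangle. The *deficit* of a cell is its area minus its weight, where a large disc at a vertex of angle $\vartheta$ counts for the fraction $\vartheta/2\pi$.

By Lemma 4(a) the deficit of a model is $O(\varepsilon^2)$. We add this amount to the weight of its species of class 1, so that every model has deficit exactly $0$.

**Lemma 6** *For small $\varepsilon$ every cell has nonnegative deficit. The deficit is zero only for the isometric copies of the models.*

**Proof** First let $\varepsilon=0$. We start as in the proof of Thue's theorem by Chang and Wang [8]. All angles of a cell are at least $\pi/6$, so the largest lies in $[\pi/3,2\pi/3]$. The area is therefore at least $\sqrt3/4$ times the square of the shortest side. The number of small discs is bounded, so their weight is $O(\eta)$.

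If a vertex is vacant, the area is at least $0.9\sqrt3$ and the weight at most $\frac56\sqrt3+O(\eta)$. If no vertex is vacant, the sides are at least $2$ and all angles exceed $\pi/6$. The area is then at least $\sqrt3$, with equality only for the equilateral triangle of side $2$.

In that triangle, the numbers of discs of classes $1,2,3$ are at most $(1,3,3)$ in the lexicographic order, with equality only for the reference configuration. Indeed, the interstice of three mutually tangent discs contains a unique largest disc. Moreover the interstices bounded by discs of classes $0,1,2$ have inradius $1/(25+12\sqrt3)<\rho_3$. By compactness the lexicographic bound persists for nearby triangles. So, for small $\eta$, the deficit is positive except at the reference configuration.

By compactness again, for small $\varepsilon$ a cell with nonpositive deficit is as close as we wish to the reference configuration. It defines an assignment. Let $\hat\ell$ be the vector of the sums of the radii along the bars. The actual lengths are $\ell=\hat\ell+\zeta$, with $\zeta\ge0$.

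Using $A$ for the area and $\Xi$ for the angles, write the deficit of this assignment as a smooth function $D(\ell)$. The choice of the weights gives $D(\hat\ell)=O(\varepsilon^2)$, and $\nabla D$ is close to $\kappa$. Hence

$$D(\ell)\ge D(\hat\ell)+c|\zeta|,\qquad c>0 .$$

If the assignment is legal, then $D(\hat\ell)=0$. So $\zeta=0$ and the cell is a model.

If it is not legal, Lemmas 4(b) and 5 show that $\hat\ell-\ell^0$ is at distance at least $c\varepsilon$ from the range of $d\ell(X^0)$. On the other hand $\ell$ is realized by a position, so $\ell-\ell^0$ is at distance $O(\varepsilon^2+|\zeta|^2)$ from this range. Thus $|\zeta|\ge c'\varepsilon$ with $c'>0$, and $D(\ell)>0$ for small $\varepsilon$. □

A model always fits against its own mirror image, which could produce unwanted periodic packings. The displacements $d$ are there to exclude this.

**Lemma 7** *For small $\varepsilon$, a packing that splits edge to edge into copies of models covering the plane is an isometric image of some $\mathcal P_\omega$.*

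**Proof** All angles are close to $\pi/3$, so a vertex of colour $a$ has six neighbours. Let $b_1,\dots,b_6$ be their colours in cyclic order. The residues assign to $b_j$ one of the six lattice directions from $a$, with unit vector $n_j$. The direction $n_{j+1}$ is obtained from $n_j$ by a rotation of $\sigma_j\pi/3$, with $\sigma_j=\pm1$. Put $\phi_j:=\frac12(d(b_j)-d(a))\cdot n_j^\perp$. The $j$-th angle is $\pi/3+\varepsilon\sigma_j(\phi_{j+1}-\phi_j)+O(\varepsilon^2)$. As the angles add up to $2\pi$, the form

$$\sum_j(\sigma_{j-1}-\sigma_j)\,\phi_j \tag{12}$$

is $O(\varepsilon)$.

Suppose that the $\sigma_j$ are not all equal. Their sum is a multiple of $6$, hence $0$. So they are the steps of a closed walk on $\mathbb Z$ of range at most $3$. A colour $b$ met at the top of this walk is met only there, each time with coefficient $2$. So (12) depends on $d(b)$, and it is nonzero by our choice of $d$. For small $\varepsilon$ this is a contradiction.

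It follows that adjacent triangles are images of their models by isometries with the same linear part. After one isometry of the plane, the points $x-\varepsilon d(a)$, where $x$ is a vertex and $a$ its colour, lie in the lattice and have the right resid. They are distinct. They fill the lattice, because each of them has its six neighbours. All triples being legal, their tiles form a tiling. □

## 5 Proof of the main result

Apply Theorem 2 to the radii and weights of Section 4, and put $y_\omega:=y_{\mathcal P_\omega}$. This function determines the large discs and their colours, hence $\omega$. For the same reason a period of $y_\omega$ is a lattice vector and a period of $\omega$. The set $\mathcal T$ is compact, since the tilings, and the isometries modulo $4\mathbb Z^2$, form compact sets. Models have deficit zero, so the discs of an isometric image of $\mathcal P_\omega$ contained in $B_S$ weigh $\pi S^2+O(S)$. This proves (i).

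Let $y=y_{\mathcal P}+z$ be a state on $B_S$, decomposed as in Theorem 2. Complete the centres of the large discs to a maximal subset of the plane with mutual distances at least $1.9$, and take a Delaunay triangulation. The circumradii are at most $1.9$. Assign each small disc to one triangle containing its centre. The triangles become cells, of diameter less than $4$. Summing their deficits $D(T)$ over those that meet $B_S$, we obtain

$$w(\mathcal P)+\sum_TD(T)\le\pi(S+4)^2 .$$

With (3) this gives

$$\int_{B_S}L(y)\ge-\pi S^2+\int_{B_S}z+\sum_TD(T)-CS. \tag{13}$$

We claim that for each $\theta$ there are $\rho,c>0$ such that every $x\in E_\theta(y)$ with $B_\rho(x)\subset B_S$ satisfies

$$\int_{B_\rho(x)}z+\sum_{T\subset B_\rho(x)}D(T)\ge c. \tag{14}$$

Otherwise take counterexamples with $\rho\to\infty$ and $c\to0$, and translate $x$ to the origin. The functions $z\ge0$ are locally uniformly Lipschitz, so they tend to $0$ locally uniformly. Along a subsequence the packings and the cells converge locally. By Lemma 6 the limit cells are copies of models. By Lemma 7 the states converge to a member of $\mathcal T$, which contradicts $x\in E_\theta(y)$.

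Integrating (14) over $x$ and using (13), we get (2). If there is no tiling, then $E_\theta(y)=B_S$ and $J\ge-1+c$. Theorem 1 is proved. □

**Proof of Corollary 1** (a) Robinson's set [16] admits tilings, none of which has a nonzero period. For this set the $y_\omega$ solve (P). If $y$ is any solution, (2) gives for every $\theta$

$$\liminf_{S\to\infty}S^{-2}\,mes(E_\theta(y|_{B_S}))=0. \tag{15}$$

So a sequence of translates of $y$ converges to a member of $\mathcal T$. A period of $y$ would be a period of this limit, which (i) forbids.

(b) We use the following theorem [2, 10]. Let $Y\subset\{0,1\}^{\mathbb Z}$ be defined by a recursively enumerable list of forbidden words. Then there is a finite tile set, with tiles labelled $0$ or $1$, such that in its tilings the labels are constant on columns, and the sequences read along rows are exactly the elements of $Y$.

Fix a recursively enumerable, nonrecursive set $\mathcal H\subset\mathbb N$, and forbid the words $10^j1$ with $j\in\mathcal H$. Apply Theorem 1 to the resulting tile set. Given $j$, list all the sequences of $j+2$ colours whose labels spell $10^j1$ and whose residues increase by $(1,0)$ at each step. Each is a word of large bumps. In a member of $\mathcal T$, such a word can occur only along a row of the lattice.

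If $j\notin\mathcal H$, some tiling $\omega$ has the periodic rows $(10^j)^\infty$. The list then occurs with positive density in the solution $y_\omega$.

If $j\in\mathcal H$, it occurs in no member of $\mathcal T$. By compactness there is $\theta$ such that, in any state, all its points of occurrence belong to $E_\theta$. By (15) they have lower density zero in every solution. An algorithm for our question would therefore decide $\mathcal H$. □

**Remark 3** Applied to the states $y_{\mathcal P}$, part (a) gives a statement of discrete geometry. There are finitely many radii and positive weights for which the maximal weight per unit area of a disc packing is attained, but not by any packing with a nonzero period.

We finally return to the hypotheses of [4]. Take the data of Theorem 1 for a set that admits a tiling, and consider

$$-\Delta y=v,\qquad-1\le v\le\max k,\qquad0\le y\le M,$$

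with the running cost

$$L_r(y,v):=L(y)+r\,\mathrm{dist}\big(v,[k(y)-\chi(y),k(y)]\big)^2 .$$

The equation is now linear, and $L_r$ is $C^1$ and convex in $v$. The $y_\omega$ still have mean cost $-1$.

**Corollary 2** *For every $\theta$, if $r$ is large enough, each feasible pair on $\mathbb R^2$ with mean cost at most $-1$ satisfies*

$$\liminf_{S\to\infty}\frac{mes(E_\theta(y|_{B_S}))}{\pi S^2}\le\theta .$$

*This applies in particular to each optimal pair.*

**Proof** Let $c$ be given by (2) for $\theta/2$, and fix $\rho\ge1$. Feasible pairs on $B_\rho$ whose costs stay bounded as $r\to\infty$ have a subsequence for which $y$ converges locally uniformly to a state of (1). Apply (2) to this limit. We find that, for large $r$, all feasible pairs on $B_\rho$ satisfy

$$\int_{B_\rho}(L_r+1)\ge c\,mes(E_\theta(y))-C'\rho,$$

with $C'$ independent of $\rho$. Averaging over the translates of $B_\rho$, we bound the lower limit in the statement by $C'/(\pi c\rho)$. It remains to choose $\rho$ large. □

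Whether exact aperiodicity can occur with a monotone state equation remains open.
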